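# Super-Resolution and Phase Retrieval Without the Collision-Free Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $r$ spikes from consecutive low-pass Fourier magnitudes. The polynomial-time guarantees of Chen, Eldar and Goldsmith, and of Beinert and Plonka, require all pairwise differences of the spike positions to be distinct. We remove this requirement. On every support whose difference set is not an arithmetic progression, a randomized algorithm recovers all but a fraction $\eta$ of the complex amplitude vectors in time polynomial in $r$ and $\log(1/\eta)$. It needs at most $\frac32r(r-1)+1$ samples, and fewer when many differences are known to coincide. Its cost depends on neither a grid size nor a separation. A second, deterministic algorithm exactly recovers every irreducible signal whose autocorrelation has no cancellation.

## 1. Introduction

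A train of $r$ spikes can be computed from $2r$ consecutive Fourier coefficients by Prony's method or the matrix pencil method [2]. Optical and X-ray detectors record only the magnitudes of these coefficients. The same methods then return the autocorrelation of the signal, from which the signal must still be extracted.

Chen, Eldar and Goldsmith [1] carried this out in polynomial time from $2r^2-2r+2$ magnitudes. They assumed that the amplitudes have distinct moduli and that the support is *collision-free*, meaning that no nonzero difference of positions occurs twice. Beinert and Plonka [3] used the symmetry of the autocorrelation to lower the count to $\frac32r(r-1)+1$. They required distinct moduli only for the two outermost spikes, but kept the collision-free assumption. It also underlies the uniqueness theory in [4] and the multivariate method in [5].

A collision merges several products of amplitudes into one observed sum, which defeats these algorithms. Collisions occur whenever an object contains a repeated motif or three equally spaced spikes. Guarantees that tolerate them concern random supports on a grid [6], or unit amplitudes on a grid with cost polynomial in the grid size [7]. We know of no earlier guarantee for arbitrary collision patterns and complex amplitudes with cost polynomial in $r$.

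This paper gives two. Both split the autocorrelation into its two convolution factors through a logarithmic derivative. The first applies lattice reduction to a few random roots of the autocorrelation. The second solves linear systems.

## 2. Problem Formulation: 1-D Model

### 2.1 Continuous-Time Model

Let $x(t)=\sum_{l=1}^r a_l\delta(t-t_l)$, with nonzero $a_l\in\mathbb C$ and distinct $t_l\in[0,\frac12)$. For $m$ consecutive integers $k$ we observe
$$y[k]=|\hat x[k]|^2=\sum_{d\in D}F_d\,e^{-2\pi ikd},\qquad F_d=\sum_{t_j-t_l=d}a_j\bar a_l, \tag{1}$$
where $D=\{t_j-t_l\}$ is the *difference set*. Recovery is meant up to translation, global phase and conjugate reflection, so we take $0=t_1<\dots<t_r$.

The algorithms receive an odd number $M\ge|D|$. The choice $M=r^2-r+1$ is always valid. As in [1], the data are exact, and we allow exact arithmetic, comparisons, arguments of complex numbers, and eigenvalues of matrices of order at most $M$.

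We use the formal sums
$$f=\sum_l a_lz^{t_l},\qquad f^*=\sum_l\bar a_lz^{-t_l},\qquad F=ff^*=\sum_{d\in D}F_dz^d,$$
and the derivation $\theta z^t=tz^t$. Both algorithms exploit the fact that
$$F\cdot\frac{\theta f}{f}=(\theta f)f^*\quad\text{is supported on }D. \tag{2}$$

### 2.2 Discrete-Time Model

Signals on a grid are a special case. Conversely, once $D$ is known, every instance can be moved to a possibly exponentially large grid. Such reductions are familiar in the turnpike literature (see, e.g., [8]). Call $\varphi:D\to\mathbb R$ *additive* if $\varphi(d)+\varphi(d')=\varphi(d+d')$ whenever $d,d',d+d'\in D$.

**Lemma 1.** *If $D$ is not an arithmetic progression, one can find in $\mathrm{poly}(M)$ operations a strictly increasing additive map $\varphi:D\to\mathbb Z$ whose values have greatest common divisor $1$, have $\mathrm{poly}(M)$ bits, and do not form an arithmetic progression.*

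*Proof.* Choose consecutive $d_1<d_2<d_3$ in $D$ with $d_1+d_3\ne2d_2$. Impose additivity, the inequalities $\varphi(d')-\varphi(d)\ge1$ for $d'>d$, and
$$\operatorname{sign}(d_1+d_3-2d_2)\,\big(\varphi(d_1)+\varphi(d_3)-2\varphi(d_2)\big)\ge1.$$
A large multiple of the identity is feasible, and the constraints have bounded integer coefficients. Linear programming gives a rational solution of polynomial size, which we rescale. ∎

Put $n_l=\varphi(t_l)$ and $N=n_r$. Since $\varphi(t_j-t_l)=n_j-n_l$, the polynomial $\sum a_lz^{n_l}$ has autocorrelation $\sum F_dz^{\varphi(d)}$. It suffices to recover this polynomial and apply $\varphi^{-1}$. In this *integer model* we keep the names $f,F,D$. We have $r\ge3$ and $\gcd(n_2,\dots,n_r)=1$, and some integer $e\in(0,N)$ is missing from $D$.

## 3. Methodology

**Theorem 1.** *There is a randomized algorithm that takes $m=(3M-1)/2$ consecutive samples and parameters $\eta,\varepsilon\in(0,\frac12)$, uses $\mathrm{poly}(M,\log\frac1\eta,\log\frac1\varepsilon)$ operations, and has the following property.*

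*Fix any support whose difference set has at most $M$ elements and is not an arithmetic progression. There is a cone in $\mathbb C^r$, independent of $\varepsilon$ and covering at most a fraction $\eta$ of the unit sphere, such that for every amplitude vector $a$ outside it, the algorithm returns with probability at least $0.9$ the exact positions, and the amplitudes with error at most $\varepsilon\|a\|_2$.*

Let $G\subset\mathbb R$ be the group generated by $D$. The finite sums $\sum_{t\in G}c_tz^t$ form a Laurent polynomial ring $\mathbb C[G]$. We call $x$ *irreducible* if $f$ is irreducible in this ring. This is the analogue of Hayes' uniqueness condition for images [9].

**Theorem 2.** *A deterministic algorithm using $m=2M$ consecutive samples and $\mathrm{poly}(M)$ operations exactly recovers every irreducible signal with $F_d\neq0$ for all $d\in D$. If the support is not contained in an arithmetic progression, these conditions hold for almost all complex amplitudes and for almost all real amplitudes.*

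### 3.1 Step 1: Recovering the autocorrelation

From $2M$ samples, the matrix pencil method returns all pairs $(d,F_d)$ with $F_d\ne0$. This suffices for Theorem 2. For Theorem 1 we use the symmetric Prony system of [3], and verify that it works on every support for almost every $a$.

Write $M=2q+1$, so that $m=3q+1$. Put $y'[k]=y[k+1]-y[k]$ and $F'_d=F_d(e^{-2\pi id}-1)$. For $\Lambda(d)=\lambda_0+2\sum_{j=1}^q\lambda_j\cos2\pi jd$ we have
$$\sum_{j=-q}^q\lambda_{|j|}\,y'[k+j]=\sum_{d\in D,\,d>0}\Lambda(d)\cdot2\operatorname{Re}\big(F'_de^{-2\pi ikd}\big). \tag{3}$$
The left side is available for $q$ consecutive $k$. Suppose the matrix $[2\operatorname{Re}(F'_de^{-2\pi ikd})]_{k,\,d>0}$ has full column rank. Then (3) vanishes for these $k$ exactly when $\Lambda$ vanishes on $D\cap(0,\frac12)$. The nonzero solution of least degree in $\cos2\pi d$ reveals $D$, and a Vandermonde system gives the $F_d$.

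The top maximal minor of this matrix is a polynomial in $(a,\bar a)$. To see that it is nonzero, take $a_l=e^{i\omega t_l}$, so that $F_d$ is a positive integer times $e^{i\omega d}$. The minor becomes an exponential sum in $\omega$. The coefficient of its highest frequency $\sum_{d>0}d$ is a nonzero multiple of a Vandermonde determinant with distinct nodes. Thus Step 1 succeeds for almost every $a$.

From now on $M=|D|$.

### 3.2 Step 2: Splitting random roots via lattice reduction

We work in the integer model. Let $L=M+\log(1/\eta)$, and call a number *moderate* if its modulus is at most $2^{\mathrm{poly}(L)}$. Every polynomial written "poly" is independent of the instance.

The algorithm divides $F$ by $F_0=\|a\|_2^2$, so its success depends only on the direction of $a$. We may therefore measure exceptional sets with the standard complex Gaussian measure. After discarding a set of measure $\eta/3$, we assume that:

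- Step 1 succeeds;
- all $a_l$ and $1/a_l$ are moderate, so the normalization affects none of our estimates;
- $F$ has $2N$ distinct nonzero roots.

Jensen's formula gives
$$\sum_{f(\alpha)=0}\big|\log|\alpha|\big|\le\log\frac{\|a\|_2^2}{|a_1a_r|}\le\mathrm{poly}(L), \tag{4}$$
and likewise for $f^*$. Thus $N\big|\log|\alpha|\big|$ has mean at most $\mathrm{poly}(L)$ over the roots of either factor.

For roots $\alpha_1,\dots,\alpha_T$ of $F$, define their *pattern* $\sigma\in\{0,1\}^T$ by setting $\sigma_j=1$ exactly when $f(\alpha_j)=0$. Put
$$V=[\alpha_j^d]_{j\le T,\ d\in D\setminus\{0\}},\qquad u_j=(\theta F)(\alpha_j).$$
Call a vector $v$ *feasible* if some $g$ supported on $D$ satisfies $g(\alpha_j)=u_jv_j$ for all $j$. Subtracting a multiple of $F$ from $g$ shows that this is equivalent to $\operatorname{diag}(u)v\in\operatorname{range}V$.

The all-ones vector $\mathbf1$ is feasible, with $g=\theta F$. By (2), so is $\sigma$, with $g=(\theta f)f^*$. We search for $\sigma$ as a short feasible integer vector. The idea of grouping factors by lattice reduction and logarithmic derivatives comes from van Hoeij's factoring algorithm and its refinement [10, 11]. Lattice reduction was applied to Gaussian phase retrieval in [12]. Here the degree may be exponential, so only a few roots can be examined.

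> **Algorithm 1.**
>
> 1. Perform Step 1, pass to the integer model, and normalize $F$.
> 2. If $N\le10^4M^2$, put $T=2N$ and compute all roots of $F$, in random order. Otherwise put $T=10M$ and draw $T$ roots independently by Lemma 2.
> 3. Let $Q=P\operatorname{diag}(u)$, where $P$ projects orthogonally onto $(\operatorname{range}V)^\perp$. For a sufficiently large $K=\mathrm{poly}(L)$, compute a Gaussian rational matrix $\tilde Q$ with $\|\tilde Q-Q\|\le2^{-K}$. Apply LLL reduction [13] to $\{(v,2^K\tilde Qv):v\in\mathbb Z^T\}$.
> 4. Among the first two basis vectors choose one with $v$ nonconstant. Put $I=\{j:v_j=v_1\}$.
> 5. Find $p=1+\sum_{d\in D,\,d>0}p_dz^d$ with $p(\alpha_j)=0$ for $j\in I$, by least squares. Discard negligible coefficients, rescale $p$ to norm $\|a\|_2$, and apply $\varphi^{-1}$.

We use the standard fact that the roots of a densely represented polynomial can be approximated in time polynomial in its degree, its coefficient length and the number of bits requested [14].

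**Lemma 2.** *Let $T=10M$. For any $B$, in $\mathrm{poly}(L,B)$ bit operations one can draw a root $\alpha$ of $F$ and compute all $\alpha^d$, $d\in D$, within $2^{-B}$. The law of $\alpha$ is within total variation $1/(100T)$ of uniform, and $N\big|\log|\alpha|\big|\le\mathrm{poly}(L)$.*

*Proof.* By (4), choose $Y=\mathrm{poly}(L)$ such that all but a fraction $1/(1000T)$ of the roots satisfy $N\big|\log|\alpha|\big|\le Y-1$. Put $R=Y+10$. With $F_0=1$, define
$$\Phi_k(w)=F\big(e^{(2\pi ik+w)/N}\big),\qquad0\le k<N.$$
Then $|\Phi_k(w)|\le Me^{|w|}$. Applying $\prod_{d\in D\setminus\{0\}}(\partial_w-d/N)$ to $\Phi_k$ leaves a constant of modulus at least $N^{-M}$. Cauchy's estimates therefore give $\max_{|w|\le1}|\Phi_k|\ge(2MN)^{-M}$.

By Jensen's formula, $\Phi_k$ has at most $Z=\mathrm{poly}(L)$ zeros $w_j$ in $|w|\le4R$. Dividing them out and applying the maximum principle and Harnack's inequality gives
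$$|\Phi_k(w)|\ge2^{-\mathrm{poly}(L)}\prod_j|w-w_j|\qquad(|w|\le R).$$
Let $B'=B+\mathrm{poly}(L)$ be large, and surround the $w_j$ by discs of radius $2^{-B'}/(2Z)$. Outside these discs and within $|w|\le R$, a rounded Taylor polynomial of degree $\mathrm{poly}(L,B)$ approximates $\Phi_k$ with error less than $|\Phi_k|$. Apply Rouché's theorem to each component of the union of discs. Away from the circle $|w|=R$, it matches the zeros of the two functions one to one, within $2^{-B'}$.

Choose $k$ uniformly. List the computed zeros with $|\operatorname{Re}w|\le Y$ and $|\operatorname{Im}w|\le2\pi$, and choose one of $Z$ list positions uniformly. If it holds a zero $w$, accept it with probability $1-|\operatorname{Im}w|/2\pi$.

As $k$ varies, a given root $\alpha$ appears once at each point of $N\log\alpha+2\pi i\mathbb Z$. The weights $\max(0,1-|\operatorname{Im}w|/2\pi)$ of these points sum to one. So each root with $N\big|\log|\alpha|\big|\le Y-1$ is accepted with probability $(1+O(2^{-B'}))/(NZ)$, and the same expression bounds the probability for every other root. Repeating until acceptance, at most $\mathrm{poly}(L)$ times, proves the lemma. ∎

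### 3.3 Analysis of Step 2

Call a tuple of distinct roots *admissible* if it consists of all $2N$ roots, or contains at least $M+2$ roots of each of $f$ and $f^*$.

We first treat the amplitudes as indeterminates, and replace $\bar a_l$ by an independent variable $b_l$. Choose complex numbers $a_2,\dots,a_r,b_2,\dots,b_r,\tau$ that are algebraically independent over $\mathbb Q$, and put $a_1=s+\tau$, $b_1=s-\tau$. Let $\mathcal K$ be the splitting field of $F$ over $\mathbb C(s)$. The $2N$ roots in $\mathcal K$ are distinct. The next lemma is a one-parameter version of a known fact about sparse polynomials [15].

**Lemma 3.** *The Galois group of $\mathcal K/\mathbb C(s)$ is $S_N\times S_N$, acting separately on the roots of $f$ and of $f^*$.*

*Proof.* Let $h=f-a_1$. Its nonzero critical points $\xi$ are simple, since this holds for the specialization $z^{n_2}+z^N$. As a function of $a_2,\dots,a_r$, the critical value $h(\xi)$ has gradient $(\xi^{n_l})_{l\ge2}$. These gradients are nonzero, and they are distinct because $\gcd(n_l)=1$. Hence these critical values are distinct and nonzero.

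The monodromy group of $h$ is therefore transitive and generated by transpositions and one cycle of length $n_2<N$. Call two roots equivalent if they are equal or their transposition lies in the group. This is an invariant equivalence relation. The transpositions preserve each class, so the cycle permutes the classes transitively. It also has a fixed point, so there is only one class, and the group is $S_N$.

The same holds for $f^*$. The two sets of finite branch points in the $s$-plane are disjoint, since $\tau$ is independent of the other parameters. Loops around these points generate the Galois group, which is thus the full product. ∎

Let $V_1$ and $V_0$ be the submatrices of $V$ with columns $d>0$ and with rows $\sigma_j=1$ and $\sigma_j=0$, respectively.

**Lemma 4.** *For an admissible tuple in $\mathcal K$, the matrices $V,V_0,V_1$ have full column rank. Every $v\in\mathbb C^T$ that is feasible over $\mathcal K$ lies in $\operatorname{span}(\sigma,\mathbf1)$.*

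*Proof.* Let $\rho\le M$ be the rank of the $N$ rows $(\alpha^d)_{d\in D}$ with $f(\alpha)=0$. Some $\rho$ of them are independent, so by Lemma 3 any $\rho$ of them are. Therefore:

(∗) If $g$ is supported on $D$ and vanishes at $M$ roots of $f$, it vanishes at all of them. The same holds for $f^*$.

A kernel vector of $V$ thus gives a Laurent polynomial supported in $[-N,N]$ that vanishes at all $2N$ roots. It is a scalar multiple of $F$ with zero constant term, so it is zero. A kernel vector of $V_0$ or $V_1$ gives a polynomial of degree at most $N$ that vanishes at $0$ and at $N$ other points, so it is zero too.

Suppose $v\in\mathbb C^T$ is feasible and $v_j\ne v_k$ for two roots of the same factor. Applying the automorphism that swaps these roots, and subtracting, shows that $\mathbf e_j-\mathbf e_k$ is feasible. If the tuple has at least $M+2$ roots of that factor, this contradicts (∗).

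Otherwise the tuple contains all roots. By Lemma 3, all such differences within that factor are feasible. So is the indicator vector of the factor, and hence so is $\mathbf e_j$ for each of its roots. The corresponding $g$ vanishes at every root except $\alpha_j$. It is therefore a combination of $F$ and $zF/(z-\alpha_j)$ with nonzero second coefficient, and $zF/(z-\alpha_j)$ is supported on $D$. Its coefficient at the missing exponent $e$ is
$$\sum_{d\ge e}F_d\,\alpha_j^{d-e}=0.$$
This is a nonzero polynomial of degree $N-e<N$ with $N$ distinct roots, a contradiction. ∎

We now make Lemma 4 quantitative by a Wronskian argument, in the spirit of Diophantine approximation on nondegenerate curves [16]. Regard $V$ and $u$ as having entries in $\mathbb Z[a,b,\alpha_1^{\pm1},\dots,\alpha_T^{\pm1}]$. Call an element of this ring *tame* if:

- its degree in $(a,b)$ is at most $\mathrm{poly}(L)$;
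- its exponents in each $\alpha_j$ have modulus at most $N\,\mathrm{poly}(L)$;
- the sum of the moduli of its coefficients is moderate.

Put $U=\prod_ju_j$ and
$$\Delta=U(\partial_{a_1}+\partial_{b_1})-\sum_j\frac U{u_j}\,(f+f^*)(\alpha_j)\,\alpha_j\partial_{\alpha_j}.$$
Differentiating $F(\alpha_j)=0$ shows that $\Delta$ acts as $U\,d/ds$ along tuples of simple roots. Tameness is preserved by determinants of order $\mathrm{poly}(L)$ and by $\mathrm{poly}(L)$ applications of $\Delta$.

Fix an admissible pattern and a tuple in $\mathcal K$ with that pattern. Choose $M-1$ independent rows of $V$. Adjoining each remaining row in turn gives an $M\times M$ minor of $[V\mid\operatorname{diag}(u)v]$. These minors are linear in $v$, and we write them as the vector $Cv$. Over $\mathcal K$, the kernel of $C$ is the feasible space. Let $S$ be the matrix obtained by stacking $C,\Delta C,\dots,\Delta^TC$.

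The row spaces of the partial stacks increase until they become closed under $d/ds$, which takes at most $T$ steps. A subspace closed under $d/ds$ has a constant reduced echelon basis, because the derivative of each basis row lies in the subspace and vanishes at all pivots. Hence $\ker S$ is spanned by constant vectors. By Lemma 4 it lies in $\operatorname{span}(\sigma,\mathbf1)$.

Fix indices $j_0,j_1$ with $\sigma_{j_0}=0$ and $\sigma_{j_1}=1$. Deleting these two columns of $S$ leaves a matrix $S'$ of full column rank. Choose a nonzero maximal minor of each of $V,V_0,V_1,S'$, and let $\Psi$ be their product. It is tame. By Lemma 3, it is nonzero at every admissible tuple in $\mathcal K$ with this pattern.

We now return to $b=\bar a$.

**Lemma 5.** *Outside a set of amplitudes of measure $2^{-T}\eta/3$, the number $1/\Psi$ is moderate for at least $99\%$ of the admissible tuples with the given pattern.*

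*Proof.* Let $J\le N^T$ be the number of these tuples. Choose $\ell=\mathrm{poly}(L)$ so that $\Psi$ has degree at most $\ell$ in $(a,b)$ and exponents of modulus at most $\ell N$. Each root occurs in at most $TJ/N$ tuples. The product of $\Psi$ over all tuples is therefore symmetric in the roots of each factor, with exponents of modulus at most $\kappa=\ell TJ$ in each root. By the fundamental theorem on symmetric polynomials,
$$\Pi=(a_1a_rb_1b_r)^\kappa\prod_{\text{tuples}}\Psi$$
lies in $\mathbb Z[a,b]$ and has degree at most $n=5\kappa$. It is nonzero by the choice of $\Psi$.

Expand $\Pi(a,\bar a)$ in the complex Hermite polynomials, which are orthogonal and have norm at least one. The top-degree coefficients are integers, so $\mathbb E|\Pi|^2\ge1$. The Carbery–Wright inequality [17, Theorem 8] states that, for a polynomial of degree at most $n$ in Gaussian variables,
$$\Pr\big[\,|\Pi|\le\delta^n(\mathbb E|\Pi|^2)^{1/2}\big]\le cn\delta,$$
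with $c$ an absolute constant. Take $\delta=2^{-T}\eta/(3cn)$. Since $\log n\le\mathrm{poly}(L)$, we obtain $J^{-1}\log|\Pi|\ge-\mathrm{poly}(L)$ outside the exceptional set.

Thus the mean of $\log|\Psi|$ over the tuples is at least $-\mathrm{poly}(L)$. By (4) and tameness, the mean of its positive part is at most $\mathrm{poly}(L)$. The same therefore holds for its negative part, and Markov's inequality finishes the proof. ∎

**Lemma 6.** *Let $\psi$ be tame and let $\delta,\delta'>0$. The amplitudes for which some tuple of simple roots satisfies $|\psi|\le\delta$ and $|\Delta\psi/U|\ge\delta'$ have measure at most $2^{\mathrm{poly}(L)}\delta/\delta'$.*

*Proof.* Fix all real coordinates of $a$ except $s=\operatorname{Re}a_1$. The conditions $F(\alpha_j)=0$ and $U\ne0$ define a smooth real curve in $\mathbb R\times(\mathbb C\setminus\{0\})^T$. On it, $s$ is a local coordinate, and hence a global coordinate on each component. Moreover $d\psi/ds=\Delta\psi/U$.

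The points in question lie in one of the two subsets of this curve given by
$$|\chi|\le\delta,\qquad|d\chi/ds|\ge\delta'/2,\qquad\chi\in\{\operatorname{Re}\psi,\operatorname{Im}\psi\}.$$
A subset of $\mathbb R^\nu$ defined by $k$ polynomial equations and inequalities of degree at most $n$ has at most $(2kn)^{O(\nu)}$ connected components [18, Chapter 7]. After clearing denominators, our two subsets thus have $2^{\mathrm{poly}(L)}$ components, whatever the values of $\delta$ and $\delta'$. On each component $\chi$ is monotone in $s$, so $s$ ranges over an interval of length at most $4\delta/\delta'$. The Gaussian density of $s$ is at most one, and Fubini's theorem gives the claim. ∎

**Proof of Theorem 1.** Discard the sets of Lemma 5 for all admissible patterns. Their total measure is at most $\eta/3$.

When $N>10^4M^2$, a tuple of $10M$ independent uniform roots is admissible with probability at least $0.98$, by a union bound for repetitions and Hoeffding's inequality. For smaller $N$, the tuple is always admissible. In both cases it is uniform conditional on admissibility and its pattern. By Lemmas 2 and 5, with probability at least $0.9$ the algorithm draws a *good* tuple: one that is admissible and has all $\alpha_j^{\pm N}$ and $1/\Psi$ moderate.

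At a good tuple every tame polynomial is moderate, so each of the four chosen minors has a moderate reciprocal. In particular, $Q$ can be computed to the required accuracy with polynomial precision.

Let $\mathcal V$ be the set of nonzero $v\in\mathbb Z^T$ with $\|v\|_\infty\le2^{T+1}$ and $v_{j_0}=v_{j_1}=0$. Cramer's rule for $S'$ gives $K_1=\mathrm{poly}(L)$ such that, at every good tuple,
$$|U|\le2^{K_1}\qquad\text{and}\qquad\|Sv\|_\infty\ge2^{-K_1}\quad(v\in\mathcal V).$$
Put $\delta_k=2^{-K_1-(T-k)K_2}$ for $0\le k\le T$, where $K_2>0$ is to be chosen. Suppose $\|Cv\|_\infty<\delta_0$ for some $v\in\mathcal V$. Then for some $k<T$, an entry $\psi$ of $\Delta^kCv$ satisfies
$$|\psi|<\delta_k,\qquad|\Delta\psi/U|\ge2^{-K_1}\delta_{k+1}=2^{K_2-K_1}\delta_k.$$
There are $2^{\mathrm{poly}(L)}$ choices of the pattern, $v$, $k$ and the entry, and each such $\psi$ is tame. By Lemma 6, a sufficiently large $K_2=\mathrm{poly}(L)$ excludes all these events outside a set of measure $\eta/3$. We discard this set too. The total discarded measure is now at most $\eta$, and every good tuple satisfies
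$$\|Cv\|_\infty\ge\delta_0\qquad(v\in\mathcal V). \tag{5}$$

The vectors $\sigma$ and $\mathbf1$ give independent lattice vectors of length at most $\sqrt{2T}$. The first two vectors of an LLL-reduced basis are at most $2^{(T-1)/2}$ times as long as the longer of any two independent lattice vectors [13, (1.12)]. Each of them thus has $\|v\|_2\le2^T$ and $\|Qv\|_2\le2^{T+1-K}$.

For either one, put $v'=v-v_{j_1}\sigma-v_{j_0}(\mathbf1-\sigma)$. Then $Qv'=Qv$. In the minors defining $Cv'$, we may replace the last column $\operatorname{diag}(u)v'$ by $Qv'$, since their difference lies in $\operatorname{range}V$. Hence $\|Cv'\|_\infty\le2^{\mathrm{poly}(L)-K}<\delta_0$ for a sufficiently large $K=\mathrm{poly}(L)$. By (5), $v'=0$.

Both vectors $v$ therefore lie in $\operatorname{span}(\sigma,\mathbf1)$. They are independent, so one is nonconstant, and $I$ indexes exactly the sampled roots of one factor. Since $V_0$ and $V_1$ have full column rank, the last linear system has the unique solution $p=f/a_1$ or $p=z^Nf^*/\bar a_r$. Its condition number is moderate, and the nonzero coefficients of $p$ have moderate reciprocals. Working with $\mathrm{poly}(L,\log\frac1\varepsilon)$ bits therefore gives the exact support and the stated accuracy. ∎

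### 3.4 A deterministic Step 2 via linear systems

We return to real exponents and put $\ell=t_r=\max D$. The following method adapts the differential criterion of Ruppert [19] and Gao [20] for factoring multivariate polynomials. By (2), the unknowns can be confined to $D$, which removes all dependence on degrees. For additive $\varphi$ and $g$ supported on $D$, write $\theta_\varphi g=\sum\varphi(d)g_dz^d$.

> **Algorithm 2.** Perform Step 1 and put $H=\theta F+\ell F$.
>
> 1. Seek $p$ supported on $D\cap[0,\ell]$ with $p_0=1$ and $2F\,\theta p=Hp$. If it exists, go to line 5.
> 2. Compute the space $W$ of all $g$ supported on $D$ such that, for each $\varphi$ in a basis of the additive maps, some $h$ supported on $D$ satisfies
> $$F\,\theta_\varphi g-g\,\theta_\varphi F=F\,\theta h-h\,\theta F. \tag{6}$$
> 3. Choose a nonzero $w\in W$ with $w_\ell=w_{-\ell}=0$. Solve $H^2-\mu w^2=Fh$ for $\mu\in\mathbb C$ and $h$ supported on $D$.
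> 4. Solve $2F\,\theta p=(H+\sqrt\mu\,w)p$, with $p$ normalized and supported as in line 1.
> 5. Return $p$, rescaled to squared norm $F_0$.

**Proof of Theorem 2.** All systems in the algorithm are linear and of size $\mathrm{poly}(M)$. Put $\tilde f=z^\ell f^*$ and
$$g_1=F\,\frac{\theta f}f=(\theta f)f^*,\qquad g_2=F\,\frac{\theta\tilde f}{\tilde f}=f(\ell f^*+\theta f^*),$$
so that $g_1+g_2=H$. Two sums with the same logarithmic derivative are proportional, as one sees by substituting $z^t=e^{st}$. Thus the equation in line 1 says that $p^2$ is proportional to $f\tilde f$. By unique factorization, it has a solution exactly when $f$ and $f^*$ are associates, and then $p=f/a_1$.

Assume they are not associates. The width of the support is additive under multiplication, and $\theta f\ne0$ has smaller width than $f$. So $f$ divides neither $g_1$ nor $\theta F$. We claim that
$$W=\operatorname{span}(F,g_1,g_2). \tag{7}$$

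Clearly $F\in W$. For additive $\varphi$, consider $\sum a_lz^{t_l}y^{\varphi(t_l)}$, whose autocorrelation is $\sum F_dz^dy^{\varphi(d)}$. The mixed derivatives of its logarithm are equal. Setting $y=1$ gives (6) for $g=g_1$ and $h=(\theta_\varphi f)f^*$. The same argument for $\tilde f$ gives $g_2\in W$.

Conversely, let $g\in W$. Choose a basis $\gamma=(\gamma_1,\dots,\gamma_k)$ of $G$ and substitute $z^{\gamma_j}=e^{\zeta_j}$. Then $\theta$ is the derivative in the direction $\gamma$. The coordinate maps of $G$ are additive, so (6) gives $\partial_{\zeta_j}(g/F)=\theta(h_j/F)$ for suitable $h_j$.

By the Nullstellensatz, there is a point where $f=0$ and $\theta F\ne0$. For small $\rho$ and $\zeta$ near this point, define
$$c(\zeta)=\frac1{2\pi i}\oint_{|s|=\rho}\frac gF(\zeta+s\gamma)\,ds.$$
Each $\partial_{\zeta_j}c$ is the integral of a derivative around a closed curve, so $c$ is a constant $c_1$. At nearby points of $\{f=0\}$, the residue theorem gives $c=g/\theta F$. Hence $g-c_1\theta F$ vanishes on an open subset of this irreducible hypersurface, and is divisible by $f$. Similarly, $f^*$ divides $g-c_2\theta F$ for some constant $c_2$.

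It follows that $F$ divides $g-c_1g_1-c_2g_2$. The latter is supported in $[-\ell,\ell]$, so the quotient is constant. This proves (7).

Both $g_1$ and $g_2$ have coefficient $0$ at $-\ell$ and coefficient $\ell F_\ell$ at $\ell$. Hence $w$ exists, and $\lambda w=g_1-g_2$ for some $\lambda\ne0$. Then
$$H^2-\lambda^2w^2=4g_1g_2=F\cdot4(\theta f)(\ell f^*+\theta f^*),$$
so $\mu=\lambda^2$ solves line 3. No other value does, because $f\nmid w$. Thus $(H+\sqrt\mu\,w)/2$ is $g_1$ or $g_2$, and line 4 returns a multiple of $f$ or $\tilde f$.

Finally, suppose the support lies in no arithmetic progression. Then $k\ge2$, and the monomials $z^{t_l}$ embed the $k$-dimensional complex torus in $\mathbb P^{r-1}$. By Bertini's theorem, a general hyperplane section of a smooth irreducible quasi-projective variety of dimension at least two is smooth and irreducible. So $f$ is irreducible outside a proper algebraic subset of $\mathbb C^r$, which is null in both $\mathbb C^r$ and $\mathbb R^r$. Each equation $F_d=0$ also defines a null set in both spaces. ∎

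### 3.5 Discussion

**Complexity.** With $M=r^2-r+1$, both algorithms are polynomial in $r$. Once Lemma 1 has been applied, Algorithm 1 runs in the bit model and reads only polynomially many bits of each $F_d/F_0$. Collisions reduce the sample count when a smaller $M$ is known. For example, $r=pq$ distinct points $j\gamma_1+k\gamma_2$, with $0\le j<p$ and $0\le k<q$, have $|D|<4r$. Theorem 1 then needs fewer than $6r$ samples, provided $D$ is not a progression.

**Comparison with [1] and [3].** Theorem 1 matches the sample count of [3] while allowing arbitrary collisions. It includes every collision-free support with $r\ge5$, since perfect Golomb rulers have at most four marks. Its exceptional amplitudes are not explicit, so it does not formally contain the guarantee of [1] for every vector with distinct moduli. That guarantee is kept by running the algorithm of [1] alongside ours on $2r^2-2r+2$ samples. Theorem 2 has explicit hypotheses and allows collisions and equal moduli together.

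**The excluded supports.** Suppose $D$ is an arithmetic progression with $2N+1\ge5$ terms. After rescaling the exponents, $f$ is a polynomial of degree $N$. For almost every $a$, reflecting subsets of its roots in the unit circle gives $2^{N-1}$ inequivalent signals with the same $F$ and the same $D$. The signal is then not identifiable among those with its difference set, although exact knowledge of $r$ may single it out.

## 4. Extensions

### 4.1 Multi-dimensional Spikes

Suppose the autocorrelation of a signal in $\mathbb R^\nu$ has been found, for instance by the multi-dimensional pencil discussed in [1]. Among the functionals $\sum_jc^{j-1}d_j$ with integer $1\le c\le\nu M^3$, one is nonzero on every nonzero vector $d+d''-2d'$ with $d,d',d''\in D$. It is injective on $D$, and its image is an arithmetic progression only if $D$ is one. Applying Algorithm 1 to the projected autocorrelation extends its guarantee to every support that is not contained in a line.

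### 4.2 Other Sampling Patterns

Both versions of Step 2 use only the pairs $(d,F_d)$. They can follow any method that recovers these pairs, including methods based on randomly chosen frequencies.

## 5. Example

Let $0<\gamma_1<\gamma_2$ have irrational ratio and sum below $\frac12$. Put $X=z^{\gamma_1}$, $Y=z^{\gamma_2}$ and $f=1+2X+Y+XY$. This signal has collisions and equal outermost amplitudes, so it violates both hypotheses of [1] and both hypotheses of [3].

It is irreducible, because its $2\times2$ coefficient array has nonzero determinant. Eighteen samples give
$$F=7+3(X+X^{-1})+3(Y+Y^{-1})+2(XY^{-1}+X^{-1}Y)+XY+X^{-1}Y^{-1}.$$
Line 3 of Algorithm 2 finds a multiple of
$$g_1-g_2=3(\gamma_1-\gamma_2)-\gamma_2(X+X^{-1})+\gamma_1(Y+Y^{-1}).$$
The two square roots in line 4 return $f$ and its reflection $1+X+2Y+XY$.

## 6. Conclusion and Future Work

Distinct differences are not needed for polynomial-time super-resolution from Fourier magnitudes. For typical complex amplitudes, it is enough that the difference set is not an arithmetic progression. For supports on no grid, a deterministic and exact method suffices.

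Both algorithms need the exact additive relations in $D$, and we prove no robustness to a fixed level of noise. It also remains open to find the sparsest solution efficiently, for typical amplitudes, when $D$ is a full progression.

## References

1. Y. Chen, Y. C. Eldar, A. J. Goldsmith, "An algorithm for exact super-resolution and phase retrieval," arXiv:1310.7552.
2. T. K. Sarkar, O. Pereira, "Using the matrix pencil method to estimate the parameters of a sum of complex exponentials," *IEEE Antennas Propag. Mag.* 37, 1995.
3. R. Beinert, G. Plonka, "Sparse phase retrieval of one-dimensional signals by Prony's method," arXiv:1701.08947.
4. J. Ranieri, A. Chebira, Y. M. Lu, M. Vetterli, "Phase retrieval for sparse signals: Uniqueness conditions," arXiv:1308.3058.
5. R. Beinert, S. Rezaei, "Prony-based super-resolution phase retrieval of sparse, multivariate signals," arXiv:2301.07696.
6. K. Jaganathan, S. Oymak, B. Hassibi, "Sparse phase retrieval: Uniqueness guarantees and recovery algorithms," arXiv:1311.2745.
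7. P. Lemke, S. S. Skiena, W. D. Smith, "Reconstructing sets from interpoint distances," in *Discrete and Computational Geometry*, Springer, 2003.
8. C. S. Elder, "Square-root comparison, Turnpike, and exact semidefinite feasibility," arXiv:2611.34535.
9. M. H. Hayes, "The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform," *IEEE Trans. ASSP* 30, 1982.
10. M. van Hoeij, "Factoring polynomials and the knapsack problem," *J. Number Theory* 95, 2002.
11. K. Belabas, M. van Hoeij, J. Klüners, A. Steel, "Factoring polynomials over global fields," *J. Théor. Nombres Bordeaux* 21, 2009.
12. A. Andoni, D. Hsu, K. Shi, X. Sun, "Correspondence retrieval," *COLT*, 2017.
13. A. K. Lenstra, H. W. Lenstra, L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.* 261, 1982.
14. C. A. Neff, "Specified precision polynomial root isolation is in NC," *J. Comput. System Sci.* 48, 1994.
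15. A. Esterov, "Galois theory for general systems of polynomial equations," *Compositio Math.* 155, 2019.
16. D. Kleinbock, G. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Ann. of Math.* 148, 1998.
17. A. Carbery, J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.* 8, 2001.
18. S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
19. W. Ruppert, "Reducibility of polynomials $f(x,y)$ modulo $p$," *J. Number Theory* 77, 1999.
20. S. Gao, "Factoring multivariate polynomials via partial differential equations," *Math. Comp.* 72, 2003.
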